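# BEYOND RETRAINING: THE PRICE OF FORGETTING A NODE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Exact retraining does not make a deleted node's label hard to infer, because the records of other nodes still predict it. We ask how many of those records must also be deleted so that an adversary holding the old edge list has advantage at most $\varepsilon$. We study sparse contextual block models with any number of classes, common expected degree $d$ and second eigenvalue $\lambda$. For two balanced classes, $\lambda$ is the magnitude of homophily. The price stays bounded as the graph grows, for every $\varepsilon>0$, exactly when reconstruction on the associated tree is impossible. In that phase, away from the line $d\lambda^2=1$, we determine it up to constant factors. It is constant if $d\lambda<1$, logarithmic in $1/\varepsilon$ if $d\lambda=1$, and $\varepsilon^{-\kappa}$ if $d\lambda>1$, where $\kappa=2\log(d\lambda)/\log(1/(d\lambda^2))$. Rules that ignore the records, such as deleting a fixed number of hops, pay $\varepsilon^{-2\kappa-2}$. If $d\lambda^2>1$, forgetting one node requires deleting a constant fraction of all records. The main tool is a transport inequality showing that, given a typical boundary, the cost of changing one label is governed by the second eigenvalue alone.

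## 1 INTRODUCTION

Graph neural networks work because a node's surroundings carry information about its label. The same information survives a deletion request. A curator can remove the node's record and retrain from scratch, and the remaining records will still say something about it.

Anonymous (2027) showed that membership audits miss this exposure. That paper proves a floor on label recovery from retained neighbors and archived edges, which no change to the model can lower. Anyone who wants the label forgotten must therefore change what is retained. This leaves a quantitative question: how much more has to be deleted?

Deleting the neighbors is not enough, since their neighbors are informative too. Deleting a large ball can work, but it destroys many records. Deleting only the neighbors who agree with the target looks cheaper, but then the pattern of deletions may reveal the label.

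The answer comes from comparing two growth rates. At distance $r$, the target's label shifts the class counts by about $(d\lambda)^r$, while for $d\lambda^2<1$ those counts fluctuate by about $d^{r/2}$. A deletion rule must cancel the shift at every distance where it exceeds $\varepsilon$ times the fluctuation. This gives a lower bound. Our main result is that, in the absence of reconstruction, the same number of deletions, up to a constant factor, defeats every adversary.

**Contributions.**

1. **The price of forgetting.** We give matching upper and lower bounds for any number of classes, under homophily, heterophily or a mixture (Theorem 1).
2. **A spectral transport inequality.** We bound the cost of changing the root of a broadcast process while its boundary stays fixed, with no symmetry or monotonicity assumption (Theorem 2).
3. **The value of looking at labels.** We determine the polynomially larger price paid by rules that use only the graph (Theorem 3).
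4. **The limit of local forgetting.** The price becomes unbounded exactly at the reconstruction threshold, and is at least linear in the graph size when $d\lambda^2>1$ (Theorem 4).

## 2 RELATED WORKS

**Leakage through the retained graph.** Attribute inference from neighborhoods is well documented (Olatunji et al., 2023; Yuan et al., 2024). Anonymous (2027) connects it to unlearning, and we take the adversary with archived edges from that work. Rezaei et al. (2020) prove that a giant cascade obstructs the private release of counts of contagious attributes.

**Deletion under correlation.** Ye et al. (2022) formulate the problem of erasing few entries so that the release, including its erasure pattern, is independent of a secret. They give a lower bound from single-entry marginals and attain it for Markov chains. Our problem is the approximate version on a graph. Later work on chains treats approximate privacy and the benefit of data-dependent erasure (Maßny et al., 2025; 2026). The Markov quilts of Song et al. (2017) separate near records from far ones, as our boundary does. Chakraborty et al. (2027) design auxiliary deletions for databases with weighted dependency rules.

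**Broadcasting on trees.** Reconstruction is possible when $d\lambda^2>1$ (Kesten & Stigum, 1966). For two symmetric classes it is impossible when $d\lambda^2<1$ (Evans et al., 2000), but with more classes it can begin earlier (Sly, 2011). The outward coupling of two binary broadcasts is classical (see Martinelli et al., 2004). Hopkins & Li (2024) use such a coupling to hide the root by corrupting a vanishing fraction of the leaves. Bounds on the Hamming cost of changing one spin, under worst-case conditioning, are known as coupling independence (Chen & Zhang, 2023). Theorem 2 is an analogue for typical boundaries.

**Gap.** To our knowledge, optimal erasure costs were not known on any sparse random graph model. Chains have no branching, and so show none of the transitions found here. The binary coupling does not extend directly, because with more classes an edge-by-edge coupling need not contract at rate $\lambda$.

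## 3 THEORETICAL ANALYSIS

This section defines the price and states the results. All proofs are in Appendix A.

### 3.1 PRELIMINARIES AND THREAT MODEL

**Data.** Fix a positive probability vector $\pi$ on $q\ge2$ classes and a symmetric matrix $Q$ with positive entries. Each of $n$ nodes has an independent label $y_u\sim\pi$. Given the labels, the graph $G$ contains each edge $uw$ independently with probability $Q_{y_uy_w}/n$. Features $x_u$ are then drawn independently from laws that depend only on $y_u$. The *record* of $u$ is $(x_u,y_u)$.

**Assumption 1** (Equal expected degrees). $\sum_bQ_{ab}\pi_b=d>1$ for every class $a$.

Without this assumption the target's archived degree leaks its label, whatever is deleted. The matrix $P_{ab}=Q_{ab}\pi_b/d$ is a reversible Markov kernel. Let $\lambda$ be its largest absolute eigenvalue on functions of $\pi$-mean zero, and assume $\lambda>0$. In the sparse version of the two-class model of Anonymous (2027), $\lambda=|\gamma|$, where $\gamma$ is the homophily parameter.

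**Deletion.** A fixed node $v$ asks to be forgotten. A *rule* reads the graph and the records and chooses, possibly at random, a set $D\ni v$ of records to delete. Its *cost* is $\mathbb E|D|$. It is *blind* if it reads only the graph.

**Reconstruction game.** The adversary knows the rule and sees
$$Z=\big(G,\ D,\ (x_u,y_u)_{u\notin D}\big).$$
The *leakage* of the rule is
$$\max_{a,b}\ \mathrm{TV}\big(\mathcal L(Z\mid y_v=a),\ \mathcal L(Z\mid y_v=b)\big).$$
A model retrained on the retained data is a randomized function of $Z$. A leakage bound therefore covers every architecture, white-box access and unlimited queries.

**Definition 1** (Price of forgetting). $K_n(\varepsilon)$ is the infimum of the costs of rules with leakage at most $\varepsilon$, and is $\infty$ if there are none. $K_n^{\rm blind}(\varepsilon)$ is the same quantity for blind rules.

**The broadcast tree.** Let $T$ be a Galton–Watson tree with Poisson$(d)$ offspring and root $v$. The root's label has law $\pi$, and each child's label is drawn from its parent's through $P$. In both $T$ and $G$, write $L_r$ for the nodes at distance $r$ from $v$ and $B_r$ for those at distance at most $r$. Let $\mu_r$ be the law of the labels given $T$ and $y_{L_r}$, and let $m_r$ be its marginal at $v$. Put
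$$\chi_r=\mathbb E\sum_a\frac{(m_r(a)-\pi_a)^2}{\pi_a}.$$
This sequence is nonincreasing. *Reconstruction* holds if its limit is positive.

Constants $c,C,\varepsilon_0>0$, and those implied by $\asymp$ and $O(\cdot)$, depend only on $(\pi,Q)$.

### 3.2 THE PRICE BELOW THE RECONSTRUCTION THRESHOLD

For $d\lambda^2<1$ define
$$\kappa=\frac{2\log(d\lambda)}{\log\big(1/(d\lambda^2)\big)}\in(-1,\infty).$$

**Theorem 1** (Price of forgetting). *Suppose that $d\lambda^2<1$ and reconstruction fails. For all $0<\varepsilon\le\varepsilon_0$ and $n\ge\varepsilon^{-C}$,*
$$K_n(\varepsilon)\ \asymp\ \begin{cases}1&\text{if }d\lambda<1,\\ \log(1/\varepsilon)&\text{if }d\lambda=1,\\ \varepsilon^{-\kappa}&\text{if }d\lambda>1.\end{cases}$$

For two balanced classes the hypothesis is simply $d\gamma^2<1$.

The optimal rule picks a radius $R$ at which the labels on $L_R$ leak about $\varepsilon$. Keeping those labels fixed, it draws one labeling of $B_{R-1}$ for each possible value of $y_v$, with the true labeling among them. It deletes the nodes where these labelings disagree. Given the boundary, the result does not reveal which labeling was the true one. The difficulty is to make the labelings agree almost everywhere.

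Call a function of the labels *Lipschitz* if changing one label changes it by at most $1$. Write $\|f\|^2=\sum_a\pi_af(a)^2$, and define
$$V_r=\sup\big\{\operatorname{Cov}_{\mu_r}(f(y_v),H):\ \|f\|\le1,\ H\text{ a Lipschitz function of }y_{B_{r-1}}\big\},\qquad V_0=0.$$
By Kantorovich duality, $V_r$ controls how many labels must change when the root's label changes and the boundary does not.

**Theorem 2** (Spectral transport inequality). *Under the hypotheses of Theorem 1, for every $R\ge1$,*
$$\mathbb EV_R\le C\sum_{r<R}(d\lambda)^r.$$

The ball has about $d^R$ nodes, so the rule touches a vanishing share of it. This saving requires reading the records.

**Theorem 3** (Blind rules). *Under the hypotheses of Theorem 1, and in the same range of $\varepsilon$ and $n$,*
$$K_n^{\rm blind}(\varepsilon)\asymp\varepsilon^{-2\kappa-2}.$$

For example, take two balanced classes, $d=8$, and friends who agree $62.5\%$ of the time, so that $\lambda=1/4$. The price is of order $\varepsilon^{-2}$, while the best blind rule pays order $\varepsilon^{-6}$.

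### 3.3 THE PRICE AT AND ABOVE THE THRESHOLD

**Theorem 4** (Limit of local forgetting).

*(i) If reconstruction fails, then $\limsup_nK_n(\varepsilon)<\infty$ for every $\varepsilon>0$. If it holds, then $K_n(\varepsilon)\to\infty$ for every $\varepsilon\le\varepsilon_0$.*

*(ii) If $d\lambda^2=1$, then $\liminf_nK_n(\varepsilon)\ge\exp(c\,\varepsilon^{-3/2})$ for $0<\varepsilon\le\varepsilon_0$.*

*(iii) If $d\lambda^2>1$, then $K_n(\varepsilon)\ge cn$ for $\varepsilon\le\varepsilon_0$ and large $n$.*

| Homophily | Best rule | Best blind rule |
|---|---|---|
| $\lambda<1/d$ | $\Theta(1)$ | $\Theta(\varepsilon^{-2\kappa-2})$ |
| $\lambda=1/d$ | $\Theta(\log(1/\varepsilon))$ | $\Theta(\varepsilon^{-2})$ |
| $1/d<\lambda<1/\sqrt d$ | $\Theta(\varepsilon^{-\kappa})$ | $\Theta(\varepsilon^{-2\kappa-2})$ |
| $\lambda>1/\sqrt d$ | $\Theta(n)$ | $\Theta(n)$ |

Table 1: The price for two balanced classes. In the last row, deleting every record has zero leakage by symmetry.

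## 4 AN EXPLICIT RULE FOR TWO CLASSES

For general $q$, the rule solves transport problems on a ball whose size is bounded independently of $n$. For $q=2$ it reduces to two passes over that ball. Delete only $v$ if the ball fails the check in Appendix A.4. Otherwise proceed as follows.

1. **Inward pass.** Let $m^u$ be the point mass at $y_u$ for $u\in L_R$. For the other nodes compute $m^u(a)\propto\pi_a\prod_{w\text{ child of }u}\sum_bQ_{ab}m^w(b)$. Set $J_u(a,b)\propto Q_{ab}m^u(b)$, normalized over $b$.
2. **Outward pass.** Delete $v$. Whenever a node with label $a$ is deleted, delete each of its children $u$ independently with probability $\big(1-J_u(a',y_u)/J_u(a,y_u)\big)_+$, where $a'$ is the other class.

**Proposition 1.** *For $q=2$ this rule attains the bound of Theorem 1 with $\mathrm{poly}(1/\varepsilon)$ arithmetic operations.*

Under homophily, deletion spreads only to friends who share the target's label, and with just the probability that makes the pattern uninformative.

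## 5 CONCLUSION

The information that a graph retains about a deleted node can be removed, at a price set by degree and homophily. In the two-class model, a constant expected number of deletions achieves any desired leakage on large graphs when $d|\gamma|<1$. When $d\gamma^2>1$, one request costs a constant fraction of the data. Between these thresholds the price is an explicit power of $1/\varepsilon$. The results are theoretical, and we report no experiments.

## 6 AI USE STATEMENT

This paper, including its proofs, was written by an AI system. The proofs have not been independently checked.

## A THEORY: FORMAL SETUP, PROOFS, AND EXTENDED DISCUSSION

### A.1 KEY QUANTITIES AND LOCALITY

**Notation.** We write $\mu(X)$ for expectation under $\mu$, and $|\cdot|$ for the $\ell^1$ norm of a vector. Put $\tau_r=\sqrt{\chi_r}$, so that $\mathbb E|m_r-\pi|\le\tau_r$. Put $g(a,b)=Q_{ab}/d=P_{ab}/\pi_b$. This function is symmetric, lies in $[c,C]$, and has $\pi$-mean $1$ in each argument.

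We use two elementary facts. First, suppose $\mu_r^h$ is $\mu_r$ reweighted by a factor $h(y_v)\ge c$. For Lipschitz $H$,
$$|\mu_r^h(H)-\mu_r(H)|=\frac{|\operatorname{Cov}_{\mu_r}(h(y_v),H)|}{\mu_r(h(y_v))}\le C\|h-1\|\,V_r.\tag{1}$$

Second, condition on the number of children of the root. Each child's labeled subtree is a copy of the broadcast tree. Two such subtrees, with roots $i\ne j$, have joint density $\sum_a\pi_ag(a,y_i)g(a,y_j)\le C$ relative to independent copies. For nonnegative statistics $X,Y$, with superscripts marking the subtree, it follows that
$$\mathbb E\sum_iX^i=d\,\mathbb EX,\qquad \mathbb E\sum_{i\ne j}X^iY^j\le C\,\mathbb EX\,\mathbb EY.\tag{2}$$

The next lemma is the standard comparison between graph and tree, as in Mossel et al. (2015).

**Lemma 1** (Locality). *Let $R\ge1$ and $\delta=C^Rn^{-1/10}$.*

*(a) The labeled ball $B_R$ in $G$ is within total variation $\delta$ of the labeled ball $B_R$ in $T$.*

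*(b) Suppose that, whenever $B_R$ induces a tree in $G$, we redraw the labels on $B_{R-1}$ from $\mu_R$. This changes the law of $(G,y)$ by at most $\delta$ in total variation.*

*Proof.* Counting paths gives $\mathbb E|B_R|\le C^R$. So, except with probability $C^Rn^{-1/10}$, the ball has at most $n^{1/10}$ nodes and each class $b$ has $n\pi_b+O(n^{2/3})$ members.

For (a), condition on the labels and explore breadth first. A node of class $a$ has $\mathrm{Bin}(n\pi_b+O(n^{2/3}),Q_{ab}/n)$ new neighbors of class $b$. This law is within $O(n^{-1/3})$ of Poisson$(dP_{ab})$. Sum this error over at most $n^{1/10}$ nodes. An edge closing a cycle has probability $O(n^{-4/5})$.

For (b), condition on $G$ and the labels outside $B_{R-1}$. The law of the remaining labels is $\mu_R$ reweighted by $\prod(1-Q_{y_uy_w}/n)$, where the product runs over non-edges meeting $B_{R-1}$. By Assumption 1, the logarithm of this weight is $-d|B_{R-1}|+O(n^{1/10-1/3})$, uniformly in the remaining labels. ∎

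If $R=O(\log(1/\varepsilon))$, the condition $n\ge\varepsilon^{-C}$ makes $\delta$ smaller than any prescribed power of $\varepsilon$.

### A.2 DECAY OF BOUNDARY INFORMATION

The following linearization is in the spirit of Janson & Mossel (2004).

**Lemma 2.** *Under the hypotheses of Theorem 1, $\chi_r\le C(d\lambda^2)^r$.*

*Proof.* Condition on the root having $\ell$ children. Let $m^i$ be the posterior of child $i$ computed from depth $r$ of its own subtree, and put $u^i=P(m^i/\pi-1)$. Given $y_v=a$, the observations in the subtrees have density $U_a=\prod_i(1+u^i_a)$ relative to independent copies. Write $\mathbb E'$ for expectation under independent copies. The vectors $u^i$ are bounded and have mean zero, and
$$t:=\mathbb E'\|u^i\|^2\le\lambda^2\chi_r.$$

Let $\bar U=\pi(U)\ge c^\ell$. The conditional value of $\chi_{r+1}$ is
$$\mathbb E'\frac{\|U-\bar U\|^2}{\bar U}\le\mathbb E'\|U-1\|^2+C^\ell\,\mathbb E'\big[\|U-1\|^2\,|\bar U-1|\big].$$
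The first term equals $\sum_a\pi_a(1+\mathbb E'(u^1_a)^2)^\ell-1\le\ell t+C^\ell t^2$.

For the second term, $\|U-1\|^2\le C^\ell\sum_k\|u^k\|^2$. Since $\pi(u^i)=0$, the linear terms in $\bar U$ vanish, so $|\bar U-1|\le C^\ell\sum_{i\ne j}\|u^i\|\|u^j\|$. In each product, one of $i,j$ differs from $k$. Independence and boundedness then bound the second term by $C^\ell t^{3/2}$.

Averaging over the Poisson variable $\ell$ gives
$$\chi_{r+1}\le d\lambda^2\chi_r\big(1+C\sqrt{\chi_r}\big).$$
Since $\chi_r\to0$ and $d\lambda^2<1$, the sequence decays geometrically. Hence $\prod_r(1+C\sqrt{\chi_r})<\infty$, and iterating the inequality proves the claim. ∎

### A.3 PROOF OF THEOREM 2

**Step 1: one level at a time.** Put $\Delta_rf=m_r(f)-m_{r+1}(f)$. This is linear in $f$ and vanishes on constants. By the Markov property it has mean zero under $\mu_{r+1}$. Define
$$N_r=\sup\big\{\mu_{r+1}(\Delta_rf\cdot H):\ \|f\|\le1,\ H\text{ a Lipschitz function of }y_{B_r}\big\}.$$
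We have $0\le N_r\le C|B_r|$.

Now $f(y_v)-m_R(f)=\sum_{r<R}\Delta_rf$. In the $r$-th term, condition on the labels at levels $r+1,\dots,R$. The labels on $B_r$ then have law $\mu_{r+1}$, and a Lipschitz function remains Lipschitz in them. Therefore
$$\mathbb EV_R\le\sum_{r<R}\mathbb EN_r.\tag{3}$$
We will prove that
$$\mathbb EN_{r+1}\le d\lambda\,\mathbb EN_r+C\tau_rs_r,\qquad\text{where } s_r:=1+\sum_{j\le r}\mathbb EN_j.\tag{4}$$

**Step 2: one child at a time.** Condition on $T$ and $y_{L_{r+2}}$. Fix $f$ with $\|f\|\le1$ and a Lipschitz function $H$ of $y_{B_{r+1}}$. Let $T_i$ be the subtree of child $i$, and let $\xi_i$ be its labels on $L_{r+1}$. Revealing $\xi_1,\xi_2,\dots$ in order gives
$$\Delta_{r+1}f=\sum_iF_i,\qquad F_i=\mu_{r+2}(f(y_v)\mid\xi_{\le i})-\mu_{r+2}(f(y_v)\mid\xi_{<i}).$$

Fix $i$ and let $\nu=\mu_{r+2}(\cdot\mid\xi_{<i})$. Each sibling subtree $T_j$ has a revealed boundary, at its own depth $r$ if $j<i$ and at depth $r+1$ if $j>i$. Let $\mu^j$, $m^j$ and $V^j$ be the conditional law, root posterior and transport quantity of $T_j$, computed from that boundary alone. Set
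$$\eta=\sum_{j\ne i}|m^j-\pi|,\qquad\Omega=1+\sum_{j\ne i}V^j.$$
Let $\mu=\mu^i_{r+1}$ be the law of the labels of $T_i$ given its own boundary alone. Other quantities with superscript $i$ are also computed within $T_i$.

The posterior of $y_v$ given only the sibling boundaries is
$$\rho(a)\propto\pi_a\prod_{j\ne i}\sum_bg(a,b)m^j(b).$$
The $j$-th factor has logarithm $O(|m^j-\pi|)$, so $|\rho-\pi|\le C\eta$. Under $\nu$, the labels of $T_i$ have density $h(y_i)$ relative to $\mu$, where
$$h(b)\propto\sum_a\rho(a)g(a,b),\qquad c\le h\le C,\qquad h=1+O(\eta).$$
By reversibility,
$$\varphi(b):=\nu(f(y_v)\mid y_i=b)=\frac{\sum_a\rho(a)g(a,b)f(a)}{\sum_a\rho(a)g(a,b)}=Pf(b)+O(\eta).$$
Let $\bar\varphi=\nu(\varphi(y_i))$ and $\psi=(\varphi-\bar\varphi)h$. Then $\psi=Pf-\bar\varphi+O(\eta)$, and so
$$\|\psi\|\le C,\qquad\mu(\psi(y_i))=0,\qquad\|\psi-\pi(\psi)\|\le\lambda+C\eta.\tag{5}$$

Under $\nu$, the root is independent of $\xi_i$ given $y_i$. Hence $F_i=\nu(\varphi(y_i)-\bar\varphi\mid\xi_i)$. Also $\mu(\psi(y_i)\mid\xi_i)=\Delta_r^i\psi$, by the middle identity in (5). Changing measure from $\nu$ to $\mu$ gives
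$$\nu(F_iH)=\mu\big(\psi(y_i)\,\nu(H\mid\xi_i)\big)=\mu\big(\Delta^i_r\psi\cdot\nu(H\mid\xi_i)\big).\tag{6}$$

**Step 3: removing the rest of the tree.** Obtain $H_0$ from $H$ by setting $y_v=1$ and averaging the sibling subtrees independently under the laws $\mu^j$. Then $H_0$ is a Lipschitz function of the labels of $T_i$.

Under $\nu$, condition on $y_v=a$ and on the labels of $T_i$. The sibling subtrees are then independent, and $T_j$ has law $\mu^j$ reweighted by $g(a,y_j)$. By (1), removing these weights one at a time changes the mean of $H$ by at most $C\sum_{j\ne i}V^j$. Resetting $y_v$ changes it by at most $1$. Hence
$$|\nu(H\mid\xi_i)-\nu(H_0\mid\xi_i)|\le C\Omega.$$
Applying (1) inside $T_i$, with boundary $\xi_i$ and weight $h$, gives
$$|\nu(H_0\mid\xi_i)-\mu(H_0\mid\xi_i)|\le C\eta V_r^i.$$
Since $\Delta_r^i\psi$ is a function of $\xi_i$, the definition of $N_r$ and (5) give
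$$\mu\big(\Delta^i_r\psi\cdot\mu(H_0\mid\xi_i)\big)=\mu(\Delta^i_r\psi\cdot H_0)\le(\lambda+C\eta)N_r^i.$$
Substitute these three bounds into (6), using $|\Delta_r^i\psi|\le C|m_r^i-m_{r+1}^i|\le2C$:
$$\nu(F_iH)\le\lambda N_r^i+C\eta\big(N_r^i+\mu(V_r^i)\big)+C\Omega\,\mu\big(|m_r^i-m_{r+1}^i|\big).\tag{7}$$

The right side does not depend on $f$ or $H$. Average over $\xi_{<i}$, sum over $i$, take the supremum over $f$ and $H$, and then take expectations. In (7), $\eta$ and $\Omega$ involve only siblings, while the factors they multiply involve only $T_i$. Thus (2) applies. Since $\tau_{r+1}\le\tau_r$ and $\mathbb E|m_r-m_{r+1}|\le2\tau_r$, we obtain
$$\mathbb EN_{r+1}\le d\lambda\,\mathbb EN_r+C\tau_r\big(1+\mathbb EN_r+\mathbb EV_r+\mathbb EV_{r+1}\big).$$
Together with (3), this proves (4).

**Step 4: solving the recursion.** Let $\Gamma_r=\sum_{j=0}^r(d\lambda)^j$. Iterating (4) and summing gives
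$$s_r\le C\Gamma_r+C\sum_{i<r}\Gamma_{r-1-i}\,\tau_is_i.$$
Comparing coefficients shows that $\Gamma_{r-1-i}\Gamma_i\le(i+1)\Gamma_r$. Therefore
$$\frac{s_r}{\Gamma_r}\le C+C\sum_{i<r}(i+1)\tau_i\,\frac{s_i}{\Gamma_i}.$$
By Lemma 2, $\sum_i(i+1)\tau_i<\infty$. The discrete Gronwall inequality gives $s_r\le C\Gamma_r$, and (3) completes the proof. ∎

### A.4 UPPER BOUNDS

Let $R$ be the least integer with $(d\lambda^2)^{R/2}\le c_1\varepsilon$, for a small constant $c_1$. Then
$$R\asymp\log(1/\varepsilon),\qquad(d\lambda)^R\asymp\varepsilon^{-\kappa},\qquad d^R\asymp\varepsilon^{-2\kappa-2}.\tag{8}$$
Put $M=d^R/(c_1\varepsilon)$. Call the ball *good* if $B_R$ induces a tree, $|B_R|\le M$, and $m_R(a)\ge\pi_a/2$ for all $a$. This event is determined by
$$W=(G,\ \text{the labels outside }B_{R-1}).$$
By Markov's inequality and Lemma 1, it fails with probability $O(c_1\varepsilon+\tau_R+\delta)$. When it fails, every rule below deletes only $v$.

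**The rule for Theorem 1.** On a good ball let $\mu^a=\mu_R(\cdot\mid y_v=a)$. For Lipschitz $H$,
$$\mu^a(H)-\mu_R(H)=\frac{\operatorname{Cov}_{\mu_R}(\mathbf 1\{y_v=a\},H)}{m_R(a)}\le CV_R.$$
By Kantorovich duality, $\mu^a$ and $\mu_R$ have a coupling with expected Hamming distance at most $CV_R$. Glue these $q$ couplings along their common marginal $\mu_R$. This gives a law $\Lambda$ for labelings $(Y^1,\dots,Y^q)$ of $B_{R-1}$, with $Y^a\sim\mu^a$. The set
$$D=\{u:\ Y^1_u,\dots,Y^q_u\text{ are not all equal}\}$$
contains $v$ and has expected size at most $CV_R$.

The rule sets $Y^{y_v}$ equal to the true labeling, draws the other labelings from their conditional law under $\Lambda$, and deletes $D$.

**Leakage.** Work first in the redrawn model of Lemma 1(b). Given a good $W$ and $y_v=a$, the true labeling has law $\mu^a$. The tuple therefore has law $\Lambda$, whatever $a$ is. The set $D$ and the retained labels are functions of the tuple and $W$. Retained features are independent draws given the retained labels.

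It follows that $\mathbb P(y_v=\cdot\mid W,Z)=m_R$ on good balls. Transferring back to the true model by Lemma 1,
$$\mathrm{TV}\big(\mathcal L(y_v,Z),\ \pi\otimes\mathcal L(Z)\big)\le C(c_1\varepsilon+\tau_R+\delta).\tag{9}$$
The leakage is at most $2/\min_a\pi_a$ times the left side. By Lemma 2, it is at most $\varepsilon$ when $c_1$ is small and $n\ge\varepsilon^{-C}$.

**Cost.** On good balls, both $|D|$ and $V_R$ are $O(M)$. Lemma 1 therefore gives
$$\mathbb E|D|\le1+C\,\mathbb EV_R+CM\delta.$$
Theorem 2 and (8) yield the upper bound of Theorem 1.

**Blind rules.** Drop the condition on $m_R$ from the definition of a good ball, and delete all of $B_{R-1}$ on good balls. This rule is blind, satisfies (9), and costs $O(d^R)$. By (8), this is the upper bound of Theorem 3. If we know only that $\tau_r\to0$, choose $R$ with $\tau_R\le c_1\varepsilon$. The same rule then proves the first half of Theorem 4(i). ∎

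*Proof of Proposition 1.* Under $\mu^a$, the labels form a Markov chain down the tree with kernels $J_u$. Couple $Y^1$ and $Y^2$ outward, using a maximal coupling of the two relevant rows of $J_u$ at each node. Given either labeling, the disagreement set is generated exactly by the outward pass.

A node $u$ disagrees with probability $\prod_w|J_w(1,1)-J_w(2,1)|$, where $w$ runs over the non-root nodes on the path to $u$. For two states this product equals $|\mu^1(y_u=1)-\mu^2(y_u=1)|$, which no coupling can improve. The coupling is therefore optimal and can serve as $\Lambda$. Each pass takes $O(M)$ operations, and checking the ball takes $\mathrm{poly}(M)$. ∎

### A.5 LOWER BOUNDS

Fix $f$ with $\pi(f)=0$, $\|f\|=1$ and $Pf=\theta f$, where $\theta=\pm\lambda$. If a rule has leakage at most $\varepsilon$, then every statistic with $|\Phi(Z)|\le b$ satisfies
$$|\mathbb E[f(y_v)\Phi(Z)]|\le2b\varepsilon.\tag{10}$$
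The attack is a clipped $r$-hop sum, a deeper form of the one-hop probe of Anonymous (2027).

**Lemma 3** (Clipped sums). *On the broadcast tree, let $A\subseteq L_r$ be conditionally independent of the labels given $T$, with $\mathbb E|A|\ge d^r/2$. Let $\Phi$ be the sum $S=\operatorname{sign}(\theta)^r\sum_{u\in A}f(y_u)$, clipped to $[-b,b]$. Then*
$$\mathbb E[f(y_v)\Phi]\ge(d\lambda)^r/4$$
*in each of the following cases, for a large constant $C_1$:*

*(a) the hypotheses of Theorem 1 hold and $b=C_1d^{r/2}$;*

*(b) $d\lambda^2=1$ and $b=C_1(r+1)^{2/3}d^{r/2}$.*

*Proof.* We have $\mathbb E[f(y_v)S]=\lambda^r\,\mathbb E|A|\ge(d\lambda)^r/2$. It remains to bound the effect of clipping.

Put $e_v=f(y_v)$ and $e_w=f(y_w)-\theta f(y_{\mathrm{parent}(w)})$. Given $T$ and $A$, these are bounded martingale differences in breadth-first order. The sum $S$ is a linear combination of them. For $w\in L_j$, the coefficient of $e_w$ has magnitude at most $\lambda^{r-j}X_w$, where $X_w$ counts the nodes of $L_r$ in the subtree of $w$. Azuma's inequality gives
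$$\mathbb E[S^4\mid T,A]\le C\Big(\sum_{j\le r}\lambda^{2(r-j)}\sum_{w\in L_j}X_w^2\Big)^2.$$
A supercritical Poisson branching process satisfies $\mathbb E|L_j|^4\le Cd^{4j}$. By Minkowski's inequality, the inner sum has $L^2$ norm at most $Cd^jd^{2(r-j)}$. Hence
$$\mathbb ES^4\le C\sigma^4,\qquad\sigma^2=d^r\sum_{j=0}^r(d\lambda^2)^j.$$

In case (a), $\sigma^2\le Cd^r$. Condition on $T$, $A$ and $y_{L_r}$, and use $|S-\Phi|\le S^2/b$. Cauchy–Schwarz and Lemma 2 give
$$|\mathbb E[f(y_v)(S-\Phi)]|=|\mathbb E[m_r(f)(S-\Phi)]|\le\frac{C\tau_r\sigma^2}{b}\le\frac{C(d\lambda)^r}{C_1}.$$
In case (b), $\sigma^2=(r+1)d^r$ and $(d\lambda)^r=d^{r/2}$. Thus $\mathbb E|S-\Phi|\le\mathbb ES^4/b^3\le C(d\lambda)^r/C_1^3$. In both cases a large $C_1$ suffices. ∎

Below, fix a rule with leakage at most $\varepsilon$. Let $y'$ be the label vector with every deleted entry replaced by class $1$. It is a function of $Z$.

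*Lower bound in Theorem 1.* Take $A=L_r$ and compute $\Phi$ from $y'$. This differs from the value computed from $y$ by at most $C|D\cap L_r|$. Lemma 1(a), Lemma 3 and (10) give
$$\mathbb E|D\cap L_r|\ge c(d\lambda)^r-Cb(\varepsilon+\delta).\tag{11}$$
Let $r_*$ be the largest $r$ with $(d\lambda^2)^{r/2}\ge C_2\varepsilon$, for a large constant $C_2$. For $1\le r\le r_*$ and $\delta\le\varepsilon$, the right side of (11) is at least $c(d\lambda)^r/2$. Sum over $r$, and note that (8) also holds with $r_*$ in place of $R$. ∎

*Lower bound in Theorem 3.* A blind rule may read all of $G$, so we first show that $G$ says little about the labels near $v$. Take $r=r_*$ and $R=r+\lceil C_3\log(1/\varepsilon)\rceil$, for a large constant $C_3$.

In the redrawn model, condition on $W$ and suppose $B_R$ is a tree. The law of $y_{B_r}$ is the broadcast law reweighted by $\prod_{u\in L_r}m^u(y_u)/\pi_{y_u}$. Here $m^u$ is the posterior of $u$ given its descendants in $L_R$. The reweighting moves the law by at most $C\sum_u|m^u-\pi|$ in total variation. On the broadcast tree this bound has mean at most $Cd^r\tau_{R-r}\le\varepsilon$.

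By Lemma 1, the labeled ball $B_r$ together with $A=L_r\setminus D$ is therefore within $O(\varepsilon)$ of a broadcast tree carrying a set $A$ that is conditionally independent of its labels. Where the coupling of the unlabeled balls fails, take $A=L_r$. Then $\mathbb E|A|\ge d^r-\mathbb E|D|$.

Suppose $\mathbb E|D|\le d^r/2$. Lemma 3 and (10) give $(d\lambda)^r\le C\varepsilon d^{r/2}$, which contradicts the choice of $r_*$ when $C_2$ is large. Hence $\mathbb E|D|>d^{r_*}/2\asymp\varepsilon^{-2\kappa-2}$. ∎

*Proof of Theorem 4.* (i) The first half was proved in A.4. Suppose reconstruction holds. Since $\chi_r\le C\,\mathbb E|m_r-\pi|$, for every $r$ there are two root labels under which the laws of $(B_r,y_{L_r})$ are at total variation at least $c$. Replacing $y$ by $y'$ matters only if $D$ meets $L_r$. Hence, for fixed $r$ and $n\to\infty$,
$$c\le\varepsilon+C\,\mathbb P(D\cap L_r\ne\emptyset)+o(1),$$
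with constants independent of $r$. For $\varepsilon\le c/2$, summing over arbitrarily many levels shows that $K_n(\varepsilon)\to\infty$.

(ii) Apply (11) with the value of $b$ in Lemma 3(b) and $r=\lfloor c_2\varepsilon^{-3/2}\rfloor$, for a small constant $c_2$. As $n\to\infty$, this gives $\mathbb E|D|\ge cd^{r/2}$.

(iii) We use Theorem 1 of Abbe & Sandon (2015). In our notation it says that, if $d\lambda^2>1$, an algorithm reading only $G$ splits the nodes into two sides with the following property. With probability $1-o(1)$, there are two classes whose fractions on the first side differ by at least a constant $c>0$. Run it after a random permutation of the nodes, so that they remain exchangeable.

Let $w_s$ be the fraction of nodes on side $s$, and $p_s$ the distribution of labels there. Class sizes concentrate. So with probability $1-o(1)$, both $w_s$ are at least a positive constant, and so is $\chi^2(p_1\|\pi)$.

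Choose $u$ uniformly from the side containing $v$, and put $\zeta_a(b)=\mathbf 1\{a=b\}/\pi_a-1$. Exchangeability gives
$$\mathbb E\,\zeta_{y_v}(y_u)=\mathbb E\sum_sw_s\,\chi^2(p_s\|\pi)\ge c.$$
Since $\sum_a\pi_a\zeta_a=0$ and $y'_u$ is a randomized function of $Z$, the leakage bound gives $\mathbb E\,\zeta_{y_v}(y'_u)\le C\varepsilon$. Finally, $\mathbb P(u\in D)\le C\,\mathbb E|D|/n+o(1)$. Combining these,
$$c\le C\varepsilon+C\,\mathbb E|D|/n+o(1),$$
which proves the claim for small $\varepsilon$. ∎

### A.6 SCOPE OF THE ANALYSIS

*Remark 1* (Many requests). For a fixed set of at most $\varepsilon^Cn$ requests, run the rule of Theorem 1 independently for each on the original data, and delete the union. The total cost is at most the sum of the costs. A given requester has another within distance $2R$ with probability at most $C_4^R\varepsilon^C$, for a constant $C_4$. This is at most $c_1\varepsilon$ when the exponent $C$ is large. Otherwise the other deletions are randomized functions of $W$. Thus (9) holds for each requester separately.

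*Remark 2* (Weaker adversaries and stronger rules). The lower bounds of Theorems 1 and 3 need only features, provided some bounded $\psi$ satisfies $\mathbb E[\psi(x_u)\mid y_u]=f(y_u)$. In Lemma 3, this adds one bounded martingale difference for each node of $A$, and the constants then depend on $\psi$. For the Gaussian features of Anonymous (2027) with any nonzero signal, a multiple of the sign of the informative coordinate works. The lower bounds of Theorems 1 and 4 also hold if the rule secretly overwrites the records in $D$, because they use only that $y'=y$ outside $D$.

*Remark 3* (What each side holds). The curator knows $(\pi,Q)$ and the labels near $v$. The adversary holds the whole old edge list, but neither the deleted records nor a model trained on them. A smaller archive preserves the upper bounds and may lower the price. Costs are expectations, and the constants are not uniform near the thresholds.

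### A.7 EXTENSIONS NOT PROVED HERE

**Reconstruction with $d\lambda^2\le1$.** We prove that the price diverges in this case, but not that it is linear in $n$.

**The line $d\lambda^2=1$ without reconstruction.** The price is bounded in $n$ and superpolynomial in $1/\varepsilon$. We do not determine its order.

**Running time for $q\ge3$.** The optimal rule is local, but we do not prove that it can be computed in time polynomial in $1/\varepsilon$.
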